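# THE SETS OF INCONSISTENCY OF POSTERIOR DISTRIBUTIONS: A CONVERSE TO DOOB'S THEOREM

Claude

*Autonomous unpublished manuscript*

We determine the sets of densities on which a posterior distribution can fail to be Hellinger consistent. Take a prior that charges the Kullback–Leibler neighborhoods of every density of finite entropy, and whose draws are bounded away from 0 and ∞. A set of finite-entropy densities is the exact set of inconsistency of some prior with the same null sets if and only if (1) it has prior probability 0 and (2) it is a $G_{\delta\sigma}$ in the topology of weak convergence. We also show that an arbitrarily small absolutely continuous contamination can destroy consistency on any null set of such densities. The results are illustrated with histograms, Pólya trees and exponential families.

*Key words and phrases.* Doob's theorem, exceptional sets, Hellinger distance, nonparametric Bayesian inference.

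## 1. Introduction

By a theorem of Doob (1949), a posterior is consistent outside a set of prior probability 0. Most later work gives conditions that keep a particular distribution out of this set. Schwartz (1965) obtained weak consistency from positive prior mass on Kullback–Leibler neighborhoods. Barron, Schervish and Wasserman (1999), hereafter BSW, obtained Hellinger consistency by adding a sieve condition; see also Ghosal, Ghosh and Ramamoorthi (1999) and Walker (2004). Following Barron (1988), BSW showed by example that the extra condition cannot simply be dropped. We ask about the exceptional set itself. If the Kullback–Leibler condition holds at every density of finite entropy, which sets can it be?

Freedman (1965) found topologically large sets of inconsistency on countable sample spaces. There weak and Hellinger convergence coincide, so the Kullback–Leibler condition fails on those sets. The BSW example is inconsistent at the uniform density. Bariletto and Walker (2025) showed that it is consistent at every other member of its model, and asked whether the exceptional set must be small in some prior-free sense, such as a topological one.

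We show that the set obeys only one restriction besides Doob's, which concerns its Borel class. In particular, it need not be topologically small. Although consistency is measured in Hellinger distance, the relevant Borel class is that of the weak topology. The result parallels the theorem of Zahorski (1946) that the sets of nondifferentiability of Lipschitz functions on the line are the null $G_{\delta\sigma}$ sets. The necessity half uses a continuity argument in the spirit of Le Cam and Schwartz (1960) and Dembo and Peres (1994).

The prior is built in stages. Each stage adds finitely many histograms, which fit the data better than all earlier mass unless the true distribution is weakly close to that mass. Each histogram is accompanied by many rough perturbations whose mixture imitates it for a long time. Such imitation is the mechanism of the BSW example; see also Walker, Lijoi and Prünster (2005). The work lies in making it act infinitely often at every point of a prescribed set while preserving consistency at every other point.

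Section 2 contains the characterization and its proof. Section 3 treats the priors studied by BSW, contamination, and two sets that cannot occur. Section 4 gives some remarks, and the Appendix proves two lemmas.

## 2. General results

Let $\lambda$ be Lebesgue measure on $[0,1]$ and $\mathscr P$ the set of probability measures having a density. We identify $P$ with its density $p$ and write $Pu=\int u\,dP$. The Hellinger distance and the $L^1$ distance $\|p-q\|$ define the same Polish topology on $\mathscr P$, and we use the latter. Balls, compactness and supports refer to it. The weak topology is given by the metric
$$\rho(P,Q)=\int_0^1|P[0,x]-Q[0,x]|\,dx\le\|p-q\|.$$
The distance to the empty set is $\infty$. A $G_{\delta\sigma}$ is a countable union of countable intersections of open sets.

Let $\mathscr I(P;Q)=P\log(p/q)$ and put
$$\mathscr E_M=\{P:\mathscr I(P;\lambda)\le M\},\qquad \mathscr E=\bigcup_M\mathscr E_M .$$
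Each $\mathscr E_M$ is weakly closed, by lower semicontinuity of $\mathscr I$. We often use Pinsker's inequality, $\|p-q\|^2\le2\mathscr I(P;Q)$.

The observations $X_1,X_2,\ldots$ are i.i.d. from $P$, and probability statements refer to their law. For a finite measure $\mu$ on $\mathscr P$, let
$$\ell_n(f)=f(X_1)\cdots f(X_n),\qquad m_n[\mu]=\int\ell_n(f)\,d\mu(f),$$
using jointly measurable versions of the densities (BSW, Lemma 10). Write $\mu|_A$ for the restriction of $\mu$ to $A$. The posterior of a prior $\pi$ is $\pi(A|X^n)=m_n[\pi|_A]/m_n[\pi]$. When the denominator is 0 or $\infty$, it is the point mass at $\lambda$.

**DEFINITION 1.** The posterior is *consistent* at $P$ if $\pi(\{q:\|q-p\|>\varepsilon\}|X^n)\to0$ a.s. for every $\varepsilon>0$. The *set of inconsistency* $S(\pi)$ consists of the $P\in\mathscr E$ at which this fails.

**ASSUMPTION 1.** For all $P\in\mathscr E$ and $\varepsilon>0$, $\pi\{Q:\mathscr I(P;Q)\le\varepsilon\}>0$.

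**ASSUMPTION 2.** For $\pi$-almost every $Q$, $\log q$ is essentially bounded.

Assumption 1 is the first assumption of BSW, imposed throughout $\mathscr E$. It gives every ball positive prior probability. The bound in Assumption 2 may depend on $Q$. Under that assumption the Kullback–Leibler condition cannot hold outside $\mathscr E$, so $\mathscr E$ is the natural domain for our question. Both assumptions pass to every *equivalent* prior, that is, every prior with the same null sets.

**THEOREM 1.** *Let $\pi$ satisfy Assumptions 1 and 2, and let $S\subseteq\mathscr E$. There is a prior $\pi'$ equivalent to $\pi$ with $S(\pi')=S$ if and only if $S$ is a weak $G_{\delta\sigma}$ and $\pi(S)=0$.*

*In that case $\pi'$ can be chosen arbitrarily close to $\pi$ in total variation, and so that for each $P\in S$ there are $\varepsilon>0$ and a nonrandom sequence of sample sizes along which $\pi'(\{q:\|q-p\|>\varepsilon\}|X^n)\to1$ a.s.*

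One consequence settles the topological question of Bariletto and Walker.

**COROLLARY 1.** *Let $\pi$ satisfy Assumptions 1 and 2, and let $F$ be any $\sigma$-compact set with $\pi(F)=1$. Some equivalent prior has set of inconsistency $\mathscr E\setminus F$. Its posterior is inconsistent on a comeager subset of the continuous densities, with the uniform norm.*

PROOF. The set $\mathscr E\setminus F=\bigcup_M(\mathscr E_M\setminus F)$ is a null weak $G_{\delta\sigma}$. Every uniform ball of continuous densities contains an oscillating sequence with no $L^1$-convergent subsequence. Hence each compact subset of $\mathscr P$ meets the continuous densities in a closed, nowhere dense set. □

Such an $F$ always exists, by tightness. We prove Theorem 1 after six lemmas. Lemma 1 gives uniformity over $\mathscr E_M$, and Lemma 2 is the necessity half. Lemma 3 collects standard consistency arguments. Lemmas 4 and 5 identify the part of the prior that dominates at a given stage. Lemma 6 ensures that the new mass dominates infinitely often.

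We first record some elementary facts. A *step density of level $k$* is constant on the dyadic intervals of length $2^{-k}$. When $k$ is understood, $\bar f$ denotes $f$ averaged over these intervals, and $\rho(f,\bar f)\le2^{-k}$. By compactness of the simplex, for each $\gamma>0$ there is a finite set of strictly positive step densities of level $k$ such that every step density $g$ of level $k$ satisfies $g\le e^\gamma h$ for some member $h$. We call this a *$(k,\gamma)$-grid*. It is a normalized upper bracketing in the sense of BSW.

Let $\xi_j(x)=\pm1$ according to the $j$th binary digit of $x$. If $h$ is a step density of level less than $j$ and $0\le a\le1/2$, then $g=h(1+a\xi_j)$ is a density, and
$$\|g-h\|=a,\qquad\rho(g,h)\le2^{1-j},\qquad\int\xi_jg\,d\lambda=a.\tag{1}$$
For a finite set $J$ of indices, put $Z_n(a,J)=|J|^{-1}\sum_{j\in J}\ell_n(1+a\xi_j)$. Under $\lambda^n$ the summands are independent, with mean 1 and second moment at most $2^n$. This gives the first of the bounds
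$$\int(Z_n(a,J)-1)^2\,d\lambda^n\le\frac{2^n}{|J|},\qquad\int|\ell_n(f)-\ell_n(g)|\,d\lambda^n\le n\|f-g\|.\tag{2}$$
The second holds for any two densities, by telescoping.

**LEMMA 1.** *Fix $M$ and $n$.*

(a) *Functions that tend to 0 in $\lambda^n$-measure tend to 0 in $P^n$-probability, uniformly in $P\in\mathscr E_M$.*

(b) *For bounded measurable $u$, the map $P\mapsto P^nu$ is weakly continuous on $\mathscr E_M$.*

(c) *For $P\in\mathscr E_M$, $\sum_j(P\xi_j)^2\le2M$.*

PROOF. Reducing to the partition $\{A,A^c\}$ gives $nM\ge P^n(A)\log(1/\lambda^n(A))-\log2$, which proves (a). For (b), approximate $u$ in $\lambda^n$-measure by uniformly bounded continuous functions and use (a). For (c), let $b_j=P\xi_j$ and $u=\sum_{j\le k}b_j\xi_j$. Then
$$\sum_{j\le k}b_j^2=Pu\le\mathscr I(P;\lambda)+\log\int e^u\,d\lambda\le M+\tfrac12\sum_{j\le k}b_j^2.\qquad\square$$

**LEMMA 2.** *For every prior $\pi$, the set $S(\pi)$ is a weak $G_{\delta\sigma}$ of prior probability 0.*

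PROOF. Doob's theorem gives Hellinger consistency at $\pi$-almost every $P$; see Lijoi, Prünster and Walker (2004). For the Borel class, put
$$G(P,x)=\max_{N\le n\le N'}\int\|q-p\|\,d\pi(q|x^n),\qquad\Phi_{N,N'}(P)=\int G(P,x)\,dP^{N'}(x).$$
Since $G\le2$,
$$S(\pi)\cap\mathscr E_M=\bigcup_r\bigcap_N\bigcup_{N'\ge N}\{P\in\mathscr E_M:\Phi_{N,N'}(P)>1/r\}.$$
As $\mathscr E_M$ is weakly closed, it suffices to show that $\Phi=\Phi_{N,N'}$ is weakly lower semicontinuous on it.

Let $P_k\to P$ weakly in $\mathscr E_M$. The $L^1$ distance is weakly lower semicontinuous, so Fatou's lemma gives $\liminf_kG(P_k,x)\ge G(P,x)$. With $G_l=\inf_{k\ge l}G(P_k,\cdot)$, Lemma 1(b) gives $\liminf_k\Phi(P_k)\ge P^{N'}G_l$. Let $l\to\infty$ and use monotone convergence. □

The next lemma follows BSW and Ghosal, Ghosh and Ramamoorthi (1999).

**LEMMA 3.** *Let the finite measure $\mu$ satisfy Assumption 1, and let $P\in\mathscr E$. Each of the following holds almost surely.*

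(a) *$m_n[\mu]\ge e^{-n}$ for all large $n$.*

(b) *If $\kappa_n$ are nonrandom measures of mass at most $2e^{-n}$, then $m_n[\kappa_n]/m_n[\mu]\to0$.*

(c) *If nonrandom Borel sets $\mathscr F_n$ can be covered by $e^{o(n)}$ balls of radius $\varepsilon$, then the posterior probability of $A_n=\{q\in\mathscr F_n:\|q-p\|>4\varepsilon\}$ tends to 0.*

PROOF. Lemma 4 of BSW states that, for every $c>0$, a.s.
$$m_n[\mu]\ge e^{-nc}\ell_n(p)\quad\text{for all large }n.\tag{3}$$
Since $n^{-1}\log\ell_n(p)\to\mathscr I(P;\lambda)\ge0$, (a) follows. In (b), $m_n[\kappa_n]/\ell_n(p)$ has mean at most $2e^{-n}$, so a.s. it is eventually below $e^{-n/2}$. Now use (3).

For (c), a covering ball that meets $A_n$ has a center $g$ with $\|g-p\|>3\varepsilon$. With $B=\{g>p\}$, each $Q$ in the ball has $Q(B)>P(B)+\varepsilon$. Reject $P$ if, for one of these balls, the empirical frequency of $B$ exceeds $P(B)+\varepsilon/2$. By Hoeffding's inequality the rejection probability is at most $e^{o(n)-n\varepsilon^2/2}$. The mean of $m_n[\mu|_{A_n}]/\ell_n(p)$ over the acceptance region is at most $\mu(\mathscr P)e^{-n\varepsilon^2/2}$. Markov's inequality, the Borel–Cantelli lemma and (3) finish the proof. □

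Call $C\subseteq\mathscr P$ *regular* if it is nonempty and compact and the logarithms of its members are uniformly bounded. The next two lemmas are proved in the Appendix.

**LEMMA 4.** *Let $\mu$ be a finite measure with regular support $C$, and let $M,\alpha,\beta>0$. There is a $t$ such that, under every $P\in\mathscr E_M$, with probability at least $1-\alpha$,*
$$\Big|\frac1n\log m_n[\mu]-\max_{f\in C}P\log f\Big|\le\beta\quad\text{for all }n\ge t.$$

**LEMMA 5.** *Let $C$ be regular, $M<\infty$ and $0<\delta\le1$. There are a finite set $\Gamma$ of strictly positive step densities, disjoint from $C$, and numbers $\gamma,r>0$ with the following properties. Put $\Lambda(P)=\max_{f\in C\cup\Gamma}P\log f$, and call $f\in C\cup\Gamma$ competitive at $P$ if $P\log f\ge\Lambda(P)-\gamma$. Then, for $P\in\mathscr E_M$:*

(a) *every competitive $f$ satisfies $\rho(P,f)<\delta$;*

(b) *if $\rho(P,\Gamma)<r$, no member of $C$ is competitive;*

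(c) *if $P\in C$, no member of $\Gamma$ is competitive.*

**LEMMA 6.** *Let $C_0,D_1,D_2,\ldots$ be compact, let $C_s=C_{s-1}\cup D_s$, and let $\delta_s\downarrow0$. Suppose that sets $O_s$ satisfy*
$$O_s\supseteq\{P:\rho(P,C_{s-1})>\delta_s\},\qquad\delta_{s+1}<\rho(D_s,O_s^c).$$
*Then every $P\notin\bigcup_sC_s$ lies in infinitely many $O_s$.*

PROOF. Suppose that $P\notin O_s$ for all $s>u$. For such $s$ we have $\rho(P,C_s)\le\delta_{s+1}$. On the other hand, $\rho(P,D_v)>\delta_{v+1}\ge\delta_{s+1}$ for $u<v\le s$. Thus $\rho(P,C_u)\le\delta_{s+1}\to0$, and $P\in C_u$. □

PROOF OF THEOREM 1. Necessity is Lemma 2 applied to $\pi'$. For sufficiency, write
$$S=\bigcup_{i\ge1}\bigcap_{l\ge1}U_{i,l},$$
with $U_{i,l}$ weakly open and decreasing in $l$.

A *block* is a regular set $C$, disjoint from $S$, that is the support of $\pi|_C$. Finite unions of blocks are blocks. Every Borel set $A$ with $\pi(A)>0$ contains blocks of probability arbitrarily close to $\pi(A)$. To see this, use Assumption 2 and inner regularity to choose a regular subset of $A\setminus S$, and pass to the support of the restricted prior.

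Let $K(A,\varepsilon)$ be the least number of balls of radius $\varepsilon$ that cover $A$. Call an event *$s$-likely* if it has probability at least $1-2^{-s}$ under every $P\in\mathscr E_s$.

Start with a block $C_0$, the measure $\mu_0=\pi|_{C_0}$, $\delta_0=1$ and a positive integer $N_0$. Stage $s\ge1$ consists of Steps 1–4. It produces a block $D_s$, a weakly open set $O_s\supseteq D_s$, and a finite measure $\mu_s$ equivalent to the restriction of $\pi$ to $C_s=C_{s-1}\cup D_s$.

*Step 1: the histograms.* Choose a block $B_s$ disjoint from $C_{s-1}$ with $\pi(C_{s-1}\cup B_s)>1-2^{-s}$. Choose $0<\delta_s\le\delta_{s-1}/2$ smaller than $\rho(B_s,C_{s-1})$ and, if $s\ge2$, smaller than $\rho(D_{s-1},O_{s-1}^c)$. Both distances are positive by compactness.

Apply Lemma 5 with $C=C_{s-1}$, $M=s$ and $\delta=\delta_s$ to get $\Gamma_s,\gamma_s,r_s$ and $\Lambda_s$. Put $\beta_s=\gamma_s/5$ and
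$$O_s=\{P:\rho(P,C_{s-1})>\delta_s\ \text{ or }\ \rho(P,\Gamma_s)<r_s\}.$$
By Lemma 5(a) and (b), no member of $C_{s-1}$ is competitive at any $P\in O_s\cap\mathscr E_s$.

*Step 2: the amplitudes.* For $l\le s$, define the weakly open set
$$T^s_{i,l}=\{P\in O_s:\rho(P,U_{i,l}^c)>2\delta_s\}.$$
For $l>s$, let $T^s_{i,l}$ be empty. Put
$$R^s_{i,l}=T^s_{i,l}\setminus\bigcup_{u<s}T^u_{i,l}.$$
For $h\in\Gamma_s$, let $a_s(h)=2^{-i}$, where $i$ is the least index such that $\rho(h,R^s_{i,l})<\delta_s$ for some $l$. If there is no such index, let $a_s(h)=0$.

*Step 3: the times and weights.* By Lemma 4 we can choose an integer $t_s>N_{s-1}$ for which the following event is $s$-likely: for all $n\ge t_s$ and $h\in\Gamma_s$,
$$\Big|\frac1n\log m_n[\mu_{s-1}]-\max_{f\in C_{s-1}}P\log f\Big|\le\beta_s,\qquad\Big|\frac1n\log\ell_n(h)-P\log h\Big|\le\beta_s.\tag{4}$$
Take $t_s$ so large that also
$$s|\Gamma_s|\sum_{n\ge t_s}e^{-n\beta_s}\le2^{-s},\tag{5}$$
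$$K(C_{s-1},1/s)+|\Gamma_s|(1+2s/\beta_s^2)\le e^{t_s/s}.\tag{6}$$
Put $w_s=e^{-t_s}/[(s+1)|\Gamma_s|]$, and choose an integer $n_s\ge t_s$ with $e^{-n_s\beta_s}\le w_s$.

Next choose a finite set $J_s$ of integers $j\ge s$ that exceed the levels of all members of $\Gamma_s$ and satisfy $2^{1-j}<r_s/2$. By (2) and Lemma 1(a), we can take $|J_s|$ so large that the event
$$\tfrac12\le Z_{n_s}(a_s(h),J_s)\le\tfrac32\quad\text{for all }h\in\Gamma_s\tag{7}$$
is $s$-likely. For $h\in\Gamma_s$, define densities and weights by
$$g_{h,0}=h,\quad w_{h,0}=w_s;\qquad g_{h,j}=h(1+a_s(h)\xi_j),\quad w_{h,j}=\frac{sw_s}{|J_s|}\quad(j\in J_s).$$
The weights sum to $e^{-t_s}$. Choose an integer $N_s>n_s$ with
$$K(C_{s-1}\cup B_s,1/s)+|\Gamma_s|(1+|J_s|)\le e^{N_s/s}.\tag{8}$$

*Step 4: absolute continuity.* Let $0<\tau_s<\min(1/s,r_s/2)$. Choose a block $D_{h,j}$ in the ball of radius $\tau_s$ about each $g_{h,j}$, and let $\pi_{h,j}$ be $\pi$ conditioned on it. By (2) and Lemma 1(a), we can take $\tau_s$ so small that the event
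$$\sum_{h,j}w_{h,j}\big|m_n[\pi_{h,j}]-\ell_n(g_{h,j})\big|\le e^{-2N_s}\quad\text{for all }n\le N_s\tag{9}$$
is $s$-likely. Put
$$\nu_s=\sum_{h,j}w_{h,j}\pi_{h,j},\qquad\mu_s=\mu_{s-1}+\nu_s+e^{-N_s}\pi|_{B_s},\qquad D_s=B_s\cup\bigcup_{h,j}D_{h,j}.$$
By (1) and the choices of $\delta_s$, $J_s$ and $\tau_s$, we have $D_s\subseteq O_s$. This completes the stage.

Let $\mu=\lim_s\mu_s$ and $\pi'=\mu/\mu(\mathscr P)$. The measure $\mu$ is absolutely continuous with respect to $\pi$, with positive density on $\bigcup_sC_s$, a set of probability 1. So $\pi'$ is equivalent to $\pi$. The mass of $\mu-\mu_0$ is at most $2e^{-N_0}$. Taking $\pi(C_0)$ near 1 and $N_0$ large therefore makes $\pi'$ as close to $\pi$ as we wish.

*Step 5: the amplitudes seen from $P$.* Fix $P\in\mathscr E$. We prove two claims.

(A) If $P\in\bigcap_lU_{i,l}$, then for infinitely many $s$ we have $P\in O_s$ and $a_s(h)\ge2^{-i}$ for every competitive $h\in\Gamma_s$.

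(B) If $P\notin S$, then the maximum of $a_s(h)$ over competitive $h\in\Gamma_s$ tends to 0. Here an empty maximum is 0.

In (A), $P$ lies in no block, so by Lemma 6 it lies in infinitely many $O_s$. For each $l$ there is therefore a first $s$ with $P\in T^s_{i,l}$. For that $s$ we have $s\ge l$ and $P\in R^s_{i,l}$. The claim follows from Lemma 5(a).

If $P\in\bigcup_sC_s$, claim (B) follows from Lemma 5(c). Otherwise $P$ again lies in infinitely many $O_s$. Fix $i$, take $s$ with $P\in\mathscr E_s$, and suppose that a competitive $h$ has $\rho(h,R^s_{i,l})<\delta_s$. Then $\rho(P,R^s_{i,l})<2\delta_s$, which forces $P\in U_{i,l}$. Since $P\notin S$, only finitely many $l$ have this property. For each of them, $P$ lies in some $T^u_{i,l}$. That set is open and disjoint from $R^s_{i,l}$ for all $s>u$, so $\rho(P,R^s_{i,l})<2\delta_s$ fails for large $s$. Each $i$ thus affects the competitive histograms at only finitely many stages, which proves (B).

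*Step 6: reduction to the densities $g_{h,j}$.* Almost surely, (4), (7) and (9) hold for all large $s$. Write $\beta=\beta_s$ and $\Lambda=\Lambda_s(P)$, and let $t_s\le n<N_s$.

The measure $\mu-\mu_{s-1}-\nu_s$ has mass at most $2e^{-n}$. By Lemma 3(a), (b) and (9), $m_n[\mu]$ is therefore asymptotic to
$$m_n[\mu_{s-1}]+\sum_{h,j}w_{h,j}\ell_n(g_{h,j}).\tag{10}$$
Moreover, the posterior weight of any collection of these components differs by $o(1)$ from its share of (10). By (4), whether $\Lambda$ is attained in $C_{s-1}$ or in $\Gamma_s$,
$$\text{the sum (10) is at least }w_se^{n(\Lambda-\beta)}.\tag{11}$$
Also by (4),
$$\ell_n(h)\le e^{n(\Lambda-4\beta)}\quad\text{for noncompetitive }h\in\Gamma_s.\tag{12}$$

*Step 7: inconsistency on $S$.* Let $s\to\infty$ through the stages in (A), and take $n=n_s$. Three parts of (10) are negligible.

- No member of $C_{s-1}$ is competitive, so $m_n[\mu_{s-1}]\le e^{n(\Lambda-4\beta)}\le w_se^{n(\Lambda-3\beta)}$. This is negligible by (5) and (11).
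- By (7) and (12), the terms with noncompetitive $h$ and $j\in J_s$ sum to at most $\frac32sw_s|\Gamma_s|e^{n(\Lambda-4\beta)}$. This is negligible for the same reason.
- By (7), the terms with $j=0$ have a share of at most $2/s$.

So the posterior concentrates on the blocks $D_{h,j}$ with $h$ competitive and $j\in J_s$. By (1), a member $Q$ of such a block has $Q\xi_j\ge2^{-i}-1/s$. By Lemma 1(c), $\sup_{j\ge s}|P\xi_j|\to0$. Hence the posterior probability of $\{q:\|q-p\|>2^{-i-1}\}$ tends to 1 a.s. along these $n_s$.

*Step 8: consistency off $S$.* Let $P\in\mathscr E\setminus S$ and $\varepsilon>0$. By Lemma 3(c), it suffices to find nonrandom sets $\mathscr F_n$ that are covered by $e^{o(n)}$ balls of radius $\varepsilon$ and whose posterior probability tends to 1 a.s.

For $N_s\le n<t_{s+1}$, take $\mathscr F_n=C_s$. The covering bound follows from (8). The mass of $\mu-\mu_s$ is at most $2e^{-n}$, so Lemma 3(b) applies.

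Now let $t_s\le n<N_s$. Put $J'_s=\{j\in J_s:P\xi_j\le\beta\}$. Let $\mathscr F_n$ be the union of $C_{s-1}$ and the blocks $D_{h,j}$, omitting those with $h$ noncompetitive and $j\in J_s'$.

By (B), for large $s$ the blocks with $j=0$ or with $h$ competitive lie within $\varepsilon$ of $\Gamma_s$. By Lemma 1(c), $|J_s\setminus J_s'|\le2s/\beta^2$. So (6) gives the covering bound.

It remains to show that the omitted components are negligible. For each $h$, the variable
$$|J_s|^{-1}\sum_{j\in J'_s}\ell_n(1+a_s(h)\xi_j)$$
has mean at most $e^{n\beta}$. By Markov's inequality, (5) and the Borel–Cantelli lemma, a.s. for all large $s$ it is at most $e^{2n\beta}$, simultaneously for $h\in\Gamma_s$ and $n\ge t_s$. By (12), the omitted terms of (10) then sum to at most $sw_s|\Gamma_s|e^{n(\Lambda-2\beta)}$. By (11) and (5), their share is at most $s|\Gamma_s|e^{-n\beta}\le2^{-s}$. □

## 3. Some prior distributions

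BSW treat three families of priors and verify Assumption 1 for each. We apply Theorem 1 to them in turn, and then consider contamination and the role of the Borel class.

### 3.1. *Histograms*

The BSW histogram prior draws a dyadic level and then Dirichlet cell probabilities. Its draws are strictly positive step densities, so Assumption 2 holds. The step densities form a $\sigma$-compact set. By Corollary 1, some equivalent prior is consistent at the step densities and nowhere else in $\mathscr E$.

For a more extreme case, let $\mathscr D$ be the countable set of strictly positive step densities with rational values. Let $\pi$ be any prior on $\mathscr D$ that charges every member. For $P\in\mathscr E$, lower semicontinuity gives
$$\mathscr I(P;\bar p)=\mathscr I(P;\lambda)-\mathscr I(\bar p;\lambda)\to0$$
as the level increases. For each $\gamma>0$, some $h\in\mathscr D$ satisfies $\bar p\le e^\gamma h$. So both assumptions hold. The weights on $\mathscr D$ can therefore be chosen so that *the Kullback–Leibler condition holds throughout $\mathscr E$, but the only points of consistency in $\mathscr E$ are the atoms*.

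### 3.2. *Pólya tree priors*

BSW use independent $\mathrm{Beta}(8^k,8^k)$ splitting variables $V$ at level $k$. Chebyshev's inequality gives $\Pr(|2V-1|>k^{-2})\le k^48^{-k}$. This is summable over the whole tree, so the log-density is a.s. bounded and Assumption 2 holds.

Given all other splitting variables, at most one value of the first makes the density continuous at $1/2$. Hence the continuous densities form a null set. The Hölder continuous densities are the union over integers $r\ge1$ of the compact sets
$$\{f:|f(x)-f(y)|\le r|x-y|^{1/r}\text{ for all }x,y\}.$$
By Theorem 1, some prior equivalent to the Pólya tree is *inconsistent at every Hölder continuous density and consistent at every other member of $\mathscr E$*.

### 3.3. *Infinite-dimensional exponential families*

Here the density is proportional to $\exp(\sum_j\psi_j\phi_j)$, where the $\phi_j$ are orthogonal polynomials and the $\psi_j$ are independent centered normal variables. The conditions of BSW make the series converge uniformly a.s. So the draws are continuous and Assumption 2 holds.

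A density has a continuous version if and only if for every $r$ there is an $l$ such that its averages over any two intervals lying in a common interval of length $1/l$ differ by at most $1/r$. For fixed $r$ and $l$, this condition is weakly closed. The members of $\mathscr E$ without a continuous version thus form a null weak $G_{\delta\sigma}$. Hence some equivalent prior is consistent at the continuous densities and nowhere else in $\mathscr E$.

### 3.4. *Mixtures of priors*

The prior of Theorem 1 may give some Kullback–Leibler neighborhoods much less mass than $\pi$ does. The next result shows that no such thinning is needed to produce inconsistency. It retains every lower bound on prior mass up to a constant factor, and it does not use Assumption 2. It makes no claim outside the given null set.

**THEOREM 2.** *Let $\pi$ satisfy Assumption 1, and let $N\subseteq\mathscr E$ be any $\pi$-null set. There is a prior $\nu\ll\pi$ such that $N\subseteq S((1-\eta)\pi+\eta\nu)$ for every $0<\eta<1$.*

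PROOF. Enlarge $N$ to a Borel null subset of $\mathscr E$. We construct finite measures $\mu_s=\pi+\nu_1+\cdots+\nu_s\ll\pi$ and compact sets $C_s$, disjoint from $N$, with $\mu_s(C_s^c)\le4^{-s}$. Start with any nonempty compact $C_0$ disjoint from $N$, and with $\delta_0=n_0=1$.

At stage $s$, write $C=C_{s-1}$, $\mu=\mu_{s-1}$ and $\alpha=4^{-s-1}$. Choose $0<\delta=\delta_s\le\delta_{s-1}/2$, smaller than $\rho(D_{s-1},O_{s-1}^c)$ if $s\ge2$, such that
$$s\,\mu\{Q:0<\rho(Q,C)\le2\delta\}\le\alpha.$$
Put $O_s=\{P:\rho(P,C)>\delta\}$. Take $k$ with $2^{-k}\le\delta/8$, let $\gamma=\delta^2/16$, and let $\Gamma$ be a $(k,\gamma)$-grid.

Write $f=\bar ff^\circ$, with $f^\circ=1$ where $\bar f=0$. Let $\sigma$ be the sum over $h\in\Gamma$ of the images of $\mu|_C$ under $f\mapsto hf^\circ$. Choose $w>0$ with $w\sigma(\mathscr P)\le\alpha$, and put
$$\kappa=s\,\mu|_{C^c}+w\sigma.$$
Then $\kappa(\mathscr P)\le s4^{1-s}+\alpha$ and $\kappa\{Q:\rho(Q,C)\le2\delta\}\le2\alpha$.

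Let $\hat p$ be the empirical histogram of level $k$. Choose $n=n_s>n_{s-1}$ so large that $se^{-n\gamma}\le w$ and the event $\|\hat p-\bar p\|\le\delta/4$ is $s$-likely. On this event, if $P\in O_s$ and $f\in C$, then $\|\hat p-\bar f\|\ge\delta/2$, so $\mathscr I(\hat p;\bar f)\ge2\gamma$. For $h\in\Gamma$ with $\hat p\le e^\gamma h$, we get
$$\ell_n(f)=\ell_n(\hat p)\,e^{-n\mathscr I(\hat p;\bar f)}\,\ell_n(f^\circ)\le e^{-n\gamma}\ell_n(hf^\circ).$$
Integrating over $C$ and adding the contribution of $C^c$ gives
$$m_n[\kappa]\ge s\,m_n[\mu].\tag{13}$$

Now modify $\kappa$ three times. First, by tightness, discard a small part and move the rest a small $L^1$ distance onto finitely many step densities. Second, replace each such density $h$ by the uniform mixture of the $h(1+\xi_j/2)$ over a large finite set of large indices $j\ge s$. Third, replace each resulting point mass by the same multiple of $\pi$ conditioned on a small ball about it.

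By (1) and (2), each operation can be made to move mass arbitrarily little in $\rho$, and to change $m_n$ arbitrarily little in $L^1(\lambda^n)$. Using Lemma 1(a), we obtain a nonzero $\nu_s\ll\pi$ such that:

- $\nu_s(\mathscr P)\le\kappa(\mathscr P)$ and $\nu_s(O_s^c)\le2\alpha$;
- $\nu_s$ is carried by $H_s=\{Q:Q\xi_j\ge1/3\text{ for some }j\ge s\}$;
- the event $|m_n[\nu_s]-m_n[\kappa]|\le e^{-2n}$ is $s$-likely.

The measure $\mu_s=\mu+\nu_s$ gives mass at most $3\alpha$ to $O_s^c\setminus C$. Choose a compact $D_s\subseteq O_s\setminus N$ with $\mu_s(O_s\setminus D_s)\le\alpha$, and put $C_s=C\cup D_s$. Then $\mu_s(C_s^c)\le4^{-s}$, as required.

The sum $\sum_s\nu_s$ is finite. Let $\nu$ be its normalization. By Lemma 6, each $P\in N$ lies in infinitely many $O_s$. Along these stages, (13) and Lemma 3(a) for $\pi$ show that a.s., eventually,
$$m_{n_s}[\nu_s]\ge(s-1)\,m_{n_s}[\mu_{s-1}].$$
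So, under $(1-\eta)\pi+\eta\nu$, the total posterior weight of the components $\nu_u$ with $u\ge s$ tends to 1. They are all carried by $H_s$. By Lemma 1(c), $H_s$ is at $L^1$ distance more than $1/4$ from $P$ for large $s$. □

### 3.5. *Two counterexamples*

Not every null set is exactly a set of inconsistency. We use the fact that
$$Z=\{z\in\{0,1\}^{\mathbb N\times\mathbb N}:\text{for each }i,\ z_{i,k}=0\text{ for all large }k\}$$
is not a $G_{\delta\sigma}$ [Kechris (1995), Section 23.A]. By Lemma 2, a set whose preimage under a weakly continuous map is $Z$ cannot be $S(\pi)$ for any prior. Let $I_k=[2^{-k},2^{1-k}]$ for $k\ge1$.

First, *no prior has the continuous densities as its set of inconsistency*. Let $b_k$ be continuous and zero outside $I_k$, with integral 0 and $\sup|b_k|=1/2$. Put
$$c_k=\sum_i2^{-i}z_{i,k},\qquad f_z=1+\sum_kc_kb_k.$$
The map $z\mapsto f_z$ is continuous into $L^1$. The density $f_z$ has a continuous version if and only if $c_k\to0$, that is, if and only if $z\in Z$. Thus a contaminated Pólya tree can be inconsistent at all continuous densities, by Theorem 2, but it must then also be inconsistent at a discontinuous one.

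Second, *the weak topology in Theorem 1 cannot be replaced by the Hellinger topology*. For $y\in\{0,1\}^{\mathbb N}$, define
$$g_0=0,\qquad g_k=g_{k-1}+\tfrac12y_k(1-|g_{k-1}|)\xi_k.$$
This is a martingale bounded by 1, with an a.e. limit $g^y$. If $y$ has finitely many ones, then $|g^y|<1$. Otherwise, convergence of the increments to 0 forces $|g^y|=1$ a.e.

Let $f_z-1$ on $I_i$ be $g^y$ rescaled to that interval, where $y$ is the $i$th row of $z$. The mass of a dyadic subinterval of $I_i$ depends on finitely many coordinates of $z$, and $f_z\le2$. So $z\mapsto f_z$ is weakly continuous. Its range $Y$ is weakly compact, hence Hellinger closed. The set
$$\Big\{f\in Y:\int_{I_i}|f-1|\,d\lambda<\lambda(I_i)\text{ for every }i\Big\}$$
is therefore a Hellinger $G_\delta$, and its preimage is $Z$. It is null for the Pólya tree, because all its members give mass $1/2$ to $I_1$.

## 4. Discussion

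Theorem 1 describes what the null sets of a prior can tell us about Hellinger consistency. The reweighting it uses is necessarily severe. Suppose that $\pi$ satisfies the sieve condition of BSW and that $d\pi'/d\pi\in L^r(\pi)$ for some $r>1$. Hölder's inequality then transfers the sieve condition to the equivalent prior $\pi'$, and $S(\pi')$ is empty. At $r=1$, every null weak $G_{\delta\sigma}$ in $\mathscr E$ becomes possible.

The theorem is unchanged if consistency is defined in probability. The construction covers both notions, and Lemma 2 goes through with the functions $\Phi_{n,n}$. It also holds on any Polish sample space with a nonatomic probability $\lambda$. A measure isomorphism with $[0,1]$ preserves $L^1$ distance, information and posteriors, and the proof of Lemma 1(b) shows that it induces a weak homeomorphism on each $\mathscr E_M$.

We do not know whether Assumption 2 can be removed from Theorem 1. Nor do we know whether every null weak $G_{\delta\sigma}$ can be obtained exactly by contaminating a prior that is consistent throughout $\mathscr E$.

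## APPENDIX

PROOF OF LEMMA 4. Put $b=\beta/5$. The ratios $f/g$ with $f,g\in C$ are uniformly bounded. By Lemma 1(a) and compactness, $C$ is covered by finitely many relatively open sets $V_v$, with points $g_v\in V_v$, such that
$$P(f/g_v)\le e^b\quad\text{and}\quad P(g_v/f)\le e^b\qquad(f\in V_v,\ P\in\mathscr E_M).$$
Jensen's inequality gives $|P\log f-P\log g_v|\le b$ on $V_v$.

Since $C$ is the support of $\mu$, we may condition $\mu$ on $V_v$. Call the result $\mu^v$. By Markov's inequality, each of
$$\int\frac{\ell_n(f)}{\ell_n(g_v)}\,d\mu^v(f),\qquad\int\frac{\ell_n(g_v)}{\ell_n(f)}\,d\mu^v(f)$$
exceeds $e^{2nb}$ with probability at most $e^{-nb}$. Their product is at least 1, by the Cauchy–Schwarz inequality. Together with Hoeffding's inequality for $\log g_v$, this gives
$$|n^{-1}\log m_n[\mu^v]-P\log g_v|\le3b\quad\text{for all }v,$$
except on an event whose probability is exponentially small in $n$, uniformly over $\mathscr E_M$.

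Finally, $m_n[\mu]$ lies between two fixed positive multiples of $\max_vm_n[\mu^v]$. For large $n$ these constants contribute at most $b$ to $n^{-1}\log m_n[\mu]$. Summing the exceptional probabilities over $n\ge t$ proves the lemma. □

PROOF OF LEMMA 5. Put $\gamma_0=\delta^2/32$. As the level $k$ increases, $\bar f\to f$ in $L^1$ uniformly on the compact set $C$. Averaging preserves the upper and lower bounds on $f$. By Lemma 1(a), we can fix $k$ with $2^{-k}<\delta/4$ and
$$|P\log f-P\log\bar f|\le\gamma_0\qquad(P\in\mathscr E_M)\tag{14}$$
for all $f\in C$.

Take a $(k,\gamma_0)$-grid. For each member $h$, the densities $h(1+\gamma_0\xi_j/2)$ with $j>k$ are at mutual distance $\gamma_0/2$, so one of them lies outside $C$. Replace $h$ by such a density, and let $\Gamma$ be the resulting set. Its members also satisfy (14), and
$$\Lambda(P)\ge P\log\bar p-2\gamma_0.$$
If $f\in C\cup\Gamma$ and $P\log f\ge\Lambda(P)-\gamma_0$, it follows that
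$$\mathscr I(\bar p;\bar f)=P\log\bar p-P\log\bar f\le4\gamma_0.$$
Hence $\|\bar p-\bar f\|\le\delta/2$, and $\rho(P,f)\le2^{1-k}+\delta/2<\delta$. This proves (a) for every $\gamma\le\gamma_0$.

Choose $0<\gamma\le\gamma_0$ with $2\gamma<\|f-h\|^2$ for all $f\in C$ and $h\in\Gamma$. If $P\in C$ and $h\in\Gamma$, then
$$P\log h=P\log p-\mathscr I(P;h)<\Lambda(P)-\gamma,$$
which is (c).

For (b), take $M'\ge M$ with $\Gamma\subseteq\mathscr E_{M'}$. By Lemma 1(a), $\max_{f\in C}P\log f$ is a uniform limit on $\mathscr E_{M'}$ of maxima over finite subsets of $C$. By Lemma 1(b), the function
$$P\mapsto P\log h-\max_{f\in C}P\log f$$
is therefore weakly continuous on $\mathscr E_{M'}$. At $P=h$ it equals $\min_{f\in C}\mathscr I(h;f)>\gamma$. So it exceeds $\gamma$ on a relative weak neighborhood of $h$. Since $\Gamma$ is finite, one radius $r$ serves for all $h$. □
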